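# Time-Frequency Map and Capacity of Precoded Faster-Than-Nyquist Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faster-than-Nyquist (FTN) pulses can be made orthonormal by precoding the data with the inverse square root of their Gram matrix. When the two-sided bandwidth is only a fraction $\rho<1$ of the symbol rate, this appears to beat Shannon's bound, so some energy must leave the time slot of the block. We determine where it goes. For fixed $\rho$ and long blocks, and in mean square over the symbols, the exact precoder acts on the time-frequency plane by an explicit area-preserving map. The map is the same for every pulse whose spectrum is bounded and satisfies Szegő's condition on its band, including the sinc and root-raised-cosine pulses.

In the limit, all but a vanishing fraction of the symbols keep the share $\rho$ of their energy at their nominal time and put the rest in an echo outside the block. For $\rho\ge1/2$, the echo of the symbol at relative position $x\in(-1,1)$ extends to position $1/x$. We deduce the limiting capacity for every centered observation window whose length is a fixed multiple $\lambda\ge 1$ of the block. It equals Shannon's capacity for that window exactly when $\lambda\le1/\sin(\pi\rho/2)$.

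## I. Introduction

### A. Background and previous work

FTN signaling goes back to Mazo [2]. Gattami, Ringh and Karlsson [1] proposed removing its inter-symbol interference with the precoder $H^{-1/2}$, where $H$ is the Gram matrix of the pulses. Each data symbol is then carried by an *effective pulse*, and these pulses form the symmetric orthonormalization [3] of the original ones. When the symbol rate equals the two-sided bandwidth, it is argued in [1] that the effective pulses approach sinc pulses. At higher rates the same precoder gives an apparent capacity above Shannon's, and [1] concludes that the signals cannot be localized in time. This leaves a natural question: *where does the precoder send each symbol?*

Later FTN work avoids the responsible modes, whose eigenvalues are exponentially small. Kim [4] imposes out-of-interval energy constraints on signals with uncorrelated symbols, to which these modes contribute little. Zhang et al. [5] use a cyclic prefix and leave them unused.

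The closest mathematical work concerns a flat spectrum. Slepian [6] found a differential operator commuting with $H$ and derived asymptotics for the individual eigenvectors. We use both. Adcock and Huybrechs [7] bounded the resolution constant of Fourier extensions. In FTN terms, their bound says that the pulses of a block can reproduce a sinc pulse centered anywhere in a slot $1/\sin(\pi\rho/2)$ times as long. To our knowledge, the action of the precoder has not been identified even for a flat spectrum. For a general pulse, Slepian's operator no longer commutes with $H$.

### B. Contribution

We show that the precoder realizes an explicit map $\Phi$ of the time-frequency plane, for all pulses with a bounded spectrum in the Szegő class (Theorem 1). In-band data components stay in place. Out-of-band components are moved into the band and out of the block. This gives the energy profile of almost every effective pulse (Corollary 1) and the capacity seen through a finite window (Theorem 2).

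All results are limits for fixed $\rho$ and the exact precoder. They allow a vanishing fraction of exceptional symbols, and we give no rate of convergence.

## II. Preliminaries and Properties of Precoded Pulses

The symbol spacing is our unit of time. Fix $0<\rho<1$, and put $\alpha=\pi\rho$, $m=2n+1$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The Fourier transform is $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. A vector $(X_k)_{|k|\le n}$ is identified with $\sum_k X_ke^{-ik\theta}$. Norms in the frequency domain use the measure $d\theta/2\pi$, and $\|\cdot\|_F$ is the Frobenius norm.

**Definition 1 (Admissible pulse).** A pulse $g$ is admissible if $G=\hat g$ is bounded, vanishes outside $[-\alpha,\alpha]$, and satisfies Szegő's condition
$$\int_{-\alpha}^{\alpha}\frac{\log|G(\omega)|}{\sqrt{\alpha^2-\omega^2}}\,d\omega>-\infty .$$
The sinc pulse is the case $G=1$ on the band.

**Definition 2 (Effective pulses).** Define $F_n:\mathbb C^m\to\mathcal L_2(\mathbb R)$ and
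$$F_nA=\sum_{k=-n}^nA_k\,g(t-k),\qquad H_n=F_n^*F_n,\qquad \Xi_n=F_nH_n^{-1/2}.$$
Here $H_n\succ0$, since $G\neq0$ almost everywhere on the band. The columns $\xi_{-n},\dots,\xi_n$ of the isometry $\Xi_n$ are the effective pulses. Data $X$ is sent as $\Xi_nX=\sum_\ell X_\ell\xi_\ell$.

We often drop the index $n$. The time-frequency plane of the data is $\mathcal R=[-1,1]\times\mathbb T$, with the probability measure $d\nu=dx\,d\theta/4\pi$ and the corresponding norm $\|\cdot\|_2$. The coordinate $x$ is time divided by $n$.

**Definition 3 (Locally Toeplitz matrices).** For $b\in\mathcal L_2(\nu)$ and $\Delta_\ell=[\frac{2\ell-1}m,\frac{2\ell+1}m]$, let
$$[T_n(b)]_{k\ell}=m\int_{\Delta_\ell\times\mathbb T}b(x,\theta)e^{i(k-\ell)\theta}\,d\nu .$$
For sequences of operators defined on $\mathbb C^m$, put
$$\|Z\|_{\rm av}=\limsup_{n\to\infty} m^{-1/2}\|Z_n\|_F,$$
and write $Z\simeq Z'$ if $\|Z-Z'\|_{\rm av}=0$. A sequence $B_n$ has the *associated function* $b\in\mathcal L_\infty(\nu)$ if it is bounded in operator norm and $B\simeq T(b)$.

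Thus $T_n(b)$ is a slowly varying filter, with response $b(x,\cdot)$ at time $nx$. The following rules belong to the calculus of [8], [9].

**Proposition 1 (Calculus of associated functions).** *Let $c\in\mathcal L_2(\nu)$, and let $B$ have the associated function $b$.*

1. *$m^{-1/2}\|T_n(c)\|_F\le\|c\|_2$, $\operatorname{Tr}T_n(c)=m\int c\,d\nu$, and $T(c)^*\simeq T(\bar c)$.*
2. *$BT(c)\simeq T(bc)\simeq T(c)B$.*
3. *If $B$ is Hermitian, $b$ is real and $f$ is continuous, then $f(B)$ has the associated function $f(b)$. In particular, $m^{-1}\operatorname{Tr}f(B)\to\int f(b)\,d\nu$.*

*Proof.* See the Appendix.

## III. Time Localization of the Effective Pulses

**Definition 4 (Precoding map).** Define $\Phi=(\tau,\varpi)$ almost everywhere on $\mathcal R$ as follows. For $|\theta|\le\alpha$, let $\Phi(x,\theta)=(x,\theta)$. For $\alpha<|\theta|\le\pi$ and $0<|x|<1$, define $\gamma\in(\alpha,\pi)$ by
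$$\cos\gamma=x^2\cos\alpha+(1-x^2)\cos\theta,$$
and define $\tau$ and $\varpi\in(-\alpha,\alpha)$ by
$$\tau=\frac{\sin\gamma}{x\sin\alpha},\qquad \tan\frac\varpi2=\tan\frac\alpha2\,\tan\frac\gamma2\,\cot\frac\theta2 . \tag{1}$$

**Lemma 1 (Image of the map).** *Up to null sets, $\Phi$ is an area-preserving bijection from $\mathcal R$ onto*
$$\Sigma=\{(x,\omega):|\omega|<\alpha,\ |x|<w(\omega)\},\qquad w(\omega)=\sqrt{\frac{1+\cos\omega}{\cos\omega-\cos\alpha}} .$$
*It takes the part $|\theta|>\alpha$ of $\mathcal R$ onto the part $|x|>1$ of $\Sigma$.*

*Proof.* See the Appendix.

In particular, $\varpi$ has the density $w/2\pi$ under $\nu$. This is the classical equilibrium density of a circular arc.

We locate a signal by windowing and filtering it. Let $M_\phi$ be multiplication by $\phi(t/n)$, and let $L_\psi$ be the filter with frequency response $\psi$.

**Theorem 1 (Action of the precoder).** *Let $g$ be admissible. Let $\phi$ be a bounded function on $\mathbb R$ with finitely many discontinuities, and let $\psi$ be continuous on $[-\alpha,\alpha]$. Then*
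$$M_\phi L_\psi\,\Xi_n\simeq\Xi_n\,T_n\big(\phi(\tau)\,\psi(\varpi)\big). \tag{2}$$

*Proof.* See the Appendix.

In words, selecting a time-frequency region of the transmitted signal is asymptotically the same as selecting its preimage under $\Phi$ in the data. For random data with $\mathbf E\,XX^*\preceq I$, the two resulting signals differ by $o(n)$ in expected energy.

A single symbol occupies one time and all frequencies, which leads to the following description.

**Corollary 1 (Energy profile of a symbol).** *Let $g$ be admissible and let $\Omega$ be an interval. For $0<|\ell|<n$ and $x=\ell/n$,*
$$\int_{n\Omega}|\xi_\ell(t)|^2dt=\rho\,\mathbf 1_\Omega(x)+\frac1\pi\Big|\{\theta\in(\alpha,\pi):\tau(x,\theta)\in\Omega\}\Big|+\epsilon_{n,\ell},$$
*where $\sum_\ell\epsilon_{n,\ell}^2=o(n)$.*

*Proof.* See the Appendix.

The second term is the echo. It has total energy $1-\rho$ and lies outside the block, on the same side as the symbol.

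If $\rho\ge1/2$, then $\sin\gamma$ decreases as $\theta$ runs from $\alpha$ to $\pi$. Evaluating (1) at the two ends shows that the limiting echo occupies exactly
$$\sqrt{1+(1-x^2)\cot^2(\alpha/2)}\ \le\ \frac{|t|}n\ \le\ \frac1{|x|}. \tag{3}$$
For such $\rho$, a receiver that widens its window therefore completes the symbols from the edges of the block inwards. The window $|t|\le\lambda n$ misses only $o(n)$ of the total energy of the symbols with $|\ell|\ge n/\lambda$.

**Remark.** At the band edge, (1) reduces to $x\mapsto1/x$. Inversions of this kind are familiar from the modular conjugation of massless quantum fields [10], which also comes from a polar decomposition. We do not use that theory.

## IV. Capacity with a Finite Observation Window

Let $g$ be real. The signal $F_nA$, with $A\in\mathbb R^m$, is sent through white Gaussian noise of spectral density $N_0/2$ and observed for $|t|\le\lambda n$. Let $C_n(\lambda)$ be the largest mutual information between $A$ and the observation, subject to $\mathbf E\|F_nA\|^2\le mP$, where $P>0$.

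**Theorem 2 (Windowed capacity).** *For every real admissible pulse and every fixed $\lambda\ge1$,*
$$\lim_{n\to\infty}\frac{C_n(\lambda)}m=\frac{d(\lambda)}2\log_2\Big(1+\frac{2P}{d(\lambda)N_0}\Big),\qquad d(\lambda)=\frac1\pi\int_0^\alpha\min\{\lambda,w(\omega)\}\,d\omega . \tag{4}$$
*With $\lambda_0=1/\sin(\pi\rho/2)$, we have $d(\lambda)=\lambda\rho$ for $\lambda\le\lambda_0$ and $d(\lambda)<\lambda\rho$ for $\lambda>\lambda_0$. As $\lambda\to\infty$,*
$$1-d(\lambda)\sim\frac{\cot(\pi\rho/2)}{\pi\lambda}.$$

*Proof.* See the Appendix.

The bandwidth is $W=\rho/2$, the window lasts about $\lambda m$, and the power available over it is $P/\lambda$. For $\lambda\le\lambda_0$, (4) therefore gives
$$W\log_2\Big(1+\frac{P/\lambda}{N_0W}\Big)$$
bits per unit of observed time, which is Shannon's formula. For longer windows the rate is strictly below this value.

As $\lambda\to\infty$, the right side of (4) tends to $(W/\rho)\log_2(1+\rho P/(N_0W))$. This is the apparent capacity computed in [1]. No window proportional to the block attains it.

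## V. Independence of the Pulse Shape

### A. Two inequalities for polar factors

The isometry $\Xi_n$ is the polar factor of $F_n$, whose condition number grows exponentially. To pass from the sinc pulse to other pulses, we need estimates that do not involve this number. Li [11] showed that such estimates exist for multiplicative perturbations close to the identity. Our perturbations are large, and their inverses may be unbounded, so we use the following two bounds.

**Lemma 2 (Commutation with a polar factor).** *Let $Z=Y(Z^*Z)^{1/2}$ be an invertible matrix. For every matrix $S$ of the same size and every $c>0$,*
$$\|YSY^*-S\|_F^2\le\|c^{-1}ZSZ^{-1}-S\|_F^2+\|c\,(Z^*)^{-1}SZ^*-S\|_F^2 .$$

**Lemma 3 (Logarithmic stability).** *Let $\Xi$ and $\tilde\Xi$ belong to admissible spectra $G$ and $\eta G$, where $\eta$ is bounded and positive almost everywhere on the band. With $h(s)=s-1-\log s$,*
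$$\|\tilde\Xi-\Xi\|_F^2\le\frac2\pi\int_{-\alpha}^\alpha h(\eta^2)\sum_\ell|\hat\xi_\ell|^2\,d\omega .$$

*Proofs.* See the Appendix.

### B. Example: root-raised-cosine

A root-raised-cosine pulse with roll-off $\beta>0$, sent at $\rho_0$ times its orthogonal spacing, has $\rho=(1+\beta)\rho_0$. Its spectrum vanishes linearly at the band edges, so it is admissible whenever $\rho<1$. This is the range in which [1] finds the Gram matrix to be ill conditioned.

Take $\beta=0.25$ and $\rho_0=0.4$, so that $\rho=1/2$. Then the echo is given by
$$\tau(x,\theta)=x^{-1}\sqrt{1-(1-x^2)^2\cos^2\theta}.$$
In the limit, a typical symbol near $t=n/2$ keeps half of its energy there and sends the other half to $[\sqrt7\,n/2,\ 2n]$. Shannon's capacity is attained for windows up to $\sqrt2$ times the block length.

## VI. Conclusions

For long blocks of admissible pulses, the inverse-square-root precoder trades the missing bandwidth for time outside the block, area for area, by the map (1). The map depends only on $\rho$. It determines the limiting energy profile of almost every symbol and accounts for the whole apparent excess over Shannon's capacity. We have not determined whether the exceptional symbols in Corollary 1 occur, or whether Szegő's condition can be weakened.

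## Appendix

### A. Proof of Proposition 1

The norm bound follows from the Bessel and Cauchy–Schwarz inequalities, applied to each column. The trace formula is immediate.

Call a finite sum $\sum_rc_r(x)e^{ir\theta}$ with continuous $c_r$ *elementary*. Such functions are dense in $\mathcal L_2(\nu)$. Their matrices are banded and bounded, with entries $c_{\ell-k}(\ell/n)+o(1)$. For elementary functions, the adjoint and product rules thus hold entrywise up to $o(1)$, apart from a bounded number of corner entries. The adjoint rule extends by density.

For elementary $c$, approximating $b$ gives item 2, because $T(c)$ is bounded. Approximating $c$ then gives the general case, because $B$ and $b$ are bounded. Item 3 follows for polynomials from item 2, and for continuous $f$ by uniform approximation. ∎

### B. Proof of Lemma 1

Put
$$p(\theta)=\cos\theta-\cos\alpha,\qquad E(x,\theta)=(1-x^2)p(\theta),\qquad \mathcal E=(-1-\cos\alpha,\,0).$$
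For a level $E\in\mathcal E$, define $\gamma\in(\alpha,\pi)$ by $\cos\gamma=\cos\alpha+E$. This agrees with Definition 4. Let
$$Q=p\,(p-E),\qquad x_E=|1-E/p|^{1/2},\qquad I_+=(-\alpha,\alpha),\qquad I_-=(\gamma,2\pi-\gamma).$$

The level set of $E$ consists of the points $(\pm x_E(\theta),\theta)$ with $\theta\in\overline{I_-}$ or $\theta\in I_+$. As $E$ varies, the closed curves over $\overline{I_-}$ fill $\mathcal R_-=\mathcal R\cap\{E\in\mathcal E\}$, which is the out-of-band part of $\mathcal R$ up to a null set. The curves over $I_+$ fill $\Sigma\cap\{|x|>1\}$.

Write $y=\tan(\theta/2)$, $y_\alpha=\tan(\alpha/2)$ and $y_\gamma=\tan(\gamma/2)$. On both arcs,
$$x_E^2=\frac{1+y_\alpha^2}{1+y_\gamma^2}\cdot\frac{y^2-y_\gamma^2}{y^2-y_\alpha^2},\qquad \frac{d\theta}{\sqrt Q}=\sqrt{\frac{(1+y_\alpha^2)(1+y_\gamma^2)}{(y^2-y_\alpha^2)(y^2-y_\gamma^2)}}\;dy .$$
The substitution $y\mapsto y_\alpha y_\gamma/y$ defines a decreasing bijection $\theta\mapsto\varpi$ from $I_-$ onto $I_+$. It preserves $|d\theta|/\sqrt Q$, and
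$$x_E(\theta)\,x_E(\varpi)=\frac{y_\gamma(1+y_\alpha^2)}{y_\alpha(1+y_\gamma^2)}=\frac{\sin\gamma}{\sin\alpha}.$$
Hence $\Phi(\pm x_E(\theta),\theta)=(\pm x_E(\varpi),\varpi)$, and $\Lambda(E)=\int_{I_\pm}Q^{-1/2}d\theta$ is the same for both arcs. Define
$$\varphi_+(\omega)=\frac\pi\Lambda\int_\omega^\alpha Q^{-1/2},\qquad \varphi_-(\theta)=\frac\pi\Lambda\int_\gamma^\theta Q^{-1/2}.$$
Give the point $(\pm x_E(\theta),\theta)$ the angle $\varphi=\pm\varphi_-(\theta)$ if it lies over $\overline{I_-}$, and $\varphi=\pm\varphi_+(\theta)$ if it lies over $I_+$. Since $\varphi_+(\varpi)=\varphi_-(\theta)$, we have shown that
$$\Phi\text{ preserves the coordinates }(E,\varphi)\in\mathcal E\times\mathbb T. \tag{5}$$
Finally, $|\partial E/\partial x|=2\sqrt Q$, so on both sides the area element is
$$dx\,d\theta=\frac{\Lambda(E)}{2\pi}\,dE\,d\varphi . \tag{6}$$
This proves the lemma. ∎

### C. Singular vectors for the sinc pulse

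We keep the notation of Part B and put
$$s_+(\theta)=\int_\theta^\alpha x_E,\qquad s_-(\theta)=\int_\gamma^\theta x_E,\qquad \Gamma(E)=\int_\alpha^\gamma x_E .$$
Differentiation gives
$$\partial_Es_\pm=\mp\frac{\Lambda}{2\pi}\varphi_\pm,\qquad \Gamma'=-\frac12\int_\alpha^\gamma|Q|^{-1/2}. \tag{7}$$
Both $\Lambda$ and $\Gamma'$ are complete elliptic integrals and are smooth on $\mathcal E$. In this part, all estimates are uniform for $E$ in compact subsets of $\mathcal E$.

Let $\kappa^2=n(n+1)$. The equation
$$(pU')'+\kappa^2(p-E)U=0 \tag{8}$$
has a regular singular point at $\alpha$ with double exponent $0$. Let $U(\theta;E)$ be the unique solution that is analytic there and has $U(\alpha)=1$. We need its classical asymptotics (compare [6]).

**Proposition 2.** *Let $c_\kappa=(\sin\alpha/(\pi\kappa))^{1/2}$. At any fixed distance from the ends of the arcs,*
$$U=c_\kappa Q^{-1/4}\big[\cos(\kappa s_+-\tfrac\pi4)+O(\kappa^{-1})\big]\quad\text{on }I_+,$$
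$$U'=c_\kappa\kappa\,x_EQ^{-1/4}\big[\sin(\kappa s_+-\tfrac\pi4)+O(\kappa^{-1})\big]\quad\text{on }I_+,$$
$$U=c_\kappa e^{\kappa\Gamma}Q^{-1/4}\big[\cos(\kappa s_--\tfrac\pi4)+O(\kappa^{-1})\big]\quad\text{on }I_-.$$
*Moreover, $|Q|^{1/4}U$ is $O(c_\kappa)$ on $[0,\alpha]$ and $O(c_\kappa e^{\kappa\Gamma})$ on $[\alpha,\pi]$.*

*Proof.* The function $V=|p|^{1/2}U$ satisfies $V''=(\kappa^2f+f_0)V$, where
$$f=E/p-1,\qquad f_0=\frac{p''}{2p}-\Big(\frac{p'}{2p}\Big)^2.$$
The function $f$ has a simple pole at $\alpha$, where $(\theta-\alpha)^2f_0$ is analytic with value $-1/4$, and a simple zero at $\gamma$.

The simple-pole theorems [12, Ch. 12, §§2–4] approximate $U$ by
$$(\tfrac12\zeta\sin\alpha)^{1/2}|Q|^{-1/4}J_0(\kappa\zeta),\qquad \zeta=\Big|\int_\alpha^\theta x_E\Big|,$$
on compact subsets of $(-\alpha,\alpha]$. On compact subsets of $[\alpha,\gamma)$ the same holds with the modified Bessel function $I_0$.

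The turning-point theorem [12, Ch. 11, §3] gives two solutions that are approximated, on compact subsets of $(\alpha,2\pi-\gamma)$, by
$$\sqrt\pi\,|z/Q|^{1/4}\operatorname{Ai}(z),\qquad \sqrt\pi\,|z/Q|^{1/4}\operatorname{Bi}(z).$$
Here $\frac23|z|^{3/2}=\kappa|\int_\gamma^\theta x_E|$, with $z>0$ for $\theta<\gamma$.

In each case the error is $O(\kappa^{-1})$ times the envelope of the approximant, and likewise for the derivative. The bounds are uniform in $E$, because the coefficients are analytic in $(\theta,E)$ and the pole stays away from the zero.

At $(\alpha+\gamma)/2$ we have $U=\frac12c_\kappa|Q|^{-1/4}e^{\kappa\zeta}(1+O(\kappa^{-1}))$. Taking Wronskians there shows that the coefficient of the Ai solution in $U$ is $c_\kappa e^{\kappa\Gamma}(1+O(\kappa^{-1}))$, and that of the Bi solution is exponentially smaller. The formulas now follow from the large-argument expansions of these functions. The bounds follow because $s^{1/2}J_0(s)$, $s^{1/2}e^{-s}I_0(s)$ and $|z|^{1/4}\operatorname{Ai}(z)$ are bounded, as are their envelopes. ∎

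**Diagonalization.** Slepian's operator $KU=\kappa^{-2}(pU')'+pU$ preserves the trigonometric polynomials of degree at most $n$. On them it is the symmetric tridiagonal matrix
$$K_{kk}=-\Big(1-\frac{k^2}{\kappa^2}\Big)\cos\alpha,\qquad K_{k,k+1}=\frac12\Big(1-\frac{k(k+1)}{\kappa^2}\Big).$$
It therefore has the associated function $E(x,\theta)$ and simple eigenvalues $E_0>\dots>E_{2n}$. Its eigenfunctions are $U_j=U(\cdot\,;E_j)$, and each is even or odd. They are orthogonal on $\mathbb T$, and also on $I_+$ because $p(\pm\alpha)=0$.

Let $v_j$ be $U_j$ normalized on $\mathbb T$, and let $u_j$ be $U_j\mathbf 1_{I_+}$ normalized, in both cases by a positive factor. For the sinc pulse, $F$ acts in the frequency domain by restriction to $I_+$. Hence
$$Fv_j=\sigma_ju_j,\qquad \Xi v_j=u_j,\qquad \sigma_j=\|U_j\mathbf 1_{I_+}\|/\|U_j\| .$$

**Eigenvalue spacing.** Suppose that $E'<E$ and that each of $U(\cdot\,;E)$ and $U(\cdot\,;E')$ is even or odd on $I_+$. By Sturm comparison the second has more zeros in $I_+$. The comparison includes the two end intervals, since the boundary terms vanish at $\pm\alpha$.

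Each of the $2n+1$ functions $U_j$ has at most $2n$ zeros. So $U_j$ has exactly $j$ zeros in $I_+$ and has parity $(-1)^j$. It also follows that the eigenvalues are the only $E\in[E_{2n},E_0]$ with $U(0;E)U'(0;E)=0$. By Proposition 1, this interval eventually contains any compact subset of $\mathcal E$.

By Proposition 2, at each eigenvalue the monotone function $\kappa s_+(0)-\pi/4$ of $E$ is within $O(\kappa^{-1})$ of a multiple of $\pi/2$. The parity of this multiple is that of $U_j$. Every multiple in range occurs, by the intermediate value theorem. None occurs twice, since the parities alternate. Using (7) and $\varphi_+(0)=\pi/2$, we get
$$\kappa(E_j-E_{j+1})=2\pi/\Lambda(E_j)+o(1). \tag{9}$$

**Traveling waves.** With $E=E_j$, define
$$u_j^\pm=\sqrt{\pi/\Lambda}\;Q^{-1/4}e^{\pm i(\kappa s_+-\pi/4)}\mathbf 1_{I_+},\qquad v_j^\pm=\sqrt{\pi/\Lambda}\;Q^{-1/4}e^{\mp i(\kappa s_--\pi/4)}\mathbf 1_{I_-}.$$
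Each has norm $1/\sqrt2$. Since $|Q|^{-1/2}$ is uniformly integrable, Proposition 2, parity and the Riemann–Lebesgue lemma give
$$\|U_j\mathbf 1_{I_+}\|^2\sim \frac{c_\kappa^2\Lambda}{4\pi},\qquad \|U_j\|^2\sim \frac{c_\kappa^2e^{2\kappa\Gamma}\Lambda}{4\pi} .$$
They also give $u_j=u_j^++u_j^-+o(1)$ and $v_j=v_j^++v_j^-+o(1)$ in norm.

Fix $r\in\mathbb Z$. By (7) and (9), replacing $j$ with $j+r$ changes $\kappa s_\pm$ by $\pm r\varphi_\pm+o(1)$. Therefore
$$u_{j+r}=\sum_\pm e^{\pm ir\varphi_+}u_j^\pm+o(1),\qquad v_{j+r}=\sum_\pm e^{\pm ir\varphi_-}v_j^\pm+o(1). \tag{10}$$
Since $\sigma_j\sim e^{-\kappa\Gamma(E_j)}$, we also have
$$\sigma_{j+r}/\sigma_j=q(E_j)^r+o(1),\qquad q=\exp(2\pi\Gamma'/\Lambda). \tag{11}$$

Multiplication by $e^{ist/n}$, in continuous or discrete time, shifts the frequency by $s/n$. Since $s_\pm'=\mp x_E$, this multiplies both $u_j^\pm$ and $v_j^\pm$ by $e^{\pm isx_E}$, up to $o(1)$ in norm. Fourier inversion and dominated convergence then give
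$$M_\phi u_j=\sum_\pm\phi(\pm x_E)u_j^\pm+o(1),\qquad \phi(k/n)\,v_j=\sum_\pm\phi(\pm x_E)v_j^\pm+o(1) \tag{12}$$
for $\phi\in C_c^\infty(\mathbb R)$. By uniform approximation, (12) holds for all $\phi\in C_c(\mathbb R)$.

### D. Proofs of Lemmas 2 and 3

For Lemma 2, take a singular value decomposition $Z=\sum_iz_ia_ib_i^*$, so that $Y=\sum_ia_ib_i^*$. Put $s=b_i^*Sb_k$ and $\mu=z_i/(cz_k)>0$. In the basis $(a_i)$, the $(i,k)$ entries of $YSY^*$, $c^{-1}ZSZ^{-1}$ and $c(Z^*)^{-1}SZ^*$ are $s$, $\mu s$ and $s/\mu$. The first lies on the segment between the other two. By convexity, for $s'=a_i^*Sa_k$,
$$|s-s'|^2\le|\mu s-s'|^2+|s/\mu-s'|^2 .$$
Summing over $i$ and $k$ proves the lemma. ∎

For Lemma 3, we have $\tilde\Xi\tilde H^{1/2}=L_\eta\Xi H^{1/2}$. Thus
$$C:=\tilde\Xi^*L_\eta\Xi=\tilde H^{1/2}H^{-1/2}$$
is a product of two positive definite matrices and has positive eigenvalues. Also $B:=\Xi^*L_{\eta^2}\Xi=C^*C$. Applying $s\ge1+\log s$ to the eigenvalues of $C$ gives $\operatorname{Tr}C\ge m+\frac12\log\det B$. Hence
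$$\|\tilde\Xi-L_\eta\Xi\|_F^2=m+\operatorname{Tr}B-2\operatorname{Tr}C\le\operatorname{Tr}h(B)\le\frac1{2\pi}\int h(\eta^2)\sum_\ell|\hat\xi_\ell|^2 .$$
The last step is Jensen's inequality, applied in an eigenbasis of $B$. Since $(\eta-1)^2\le h(\eta^2)$, the same bound holds for $\|L_\eta\Xi-\Xi\|_F^2$. The triangle inequality finishes the proof. ∎

### E. Proof of Theorem 1

A *test operator* $\mathcal A$ is either $M_\phi$ with $\phi\in C_c^\infty(\mathbb R)$, or $L_\psi$ with $\psi$ continuous. Put $a(x,\omega)=\phi(x)$ or $\psi(\omega)$, respectively. In Steps 1–4 we prove
$$\mathcal A\,\Xi\simeq\Xi\,T(a\circ\Phi). \tag{13}$$

**Step 1: weighted shifts.** For $\chi\in C_c(\mathcal E)$, extended by zero, and $r\in\mathbb Z$, let
$$S_{\chi,r}=\sum_j\chi(E_j)\,v_{j+r}v_j^* .$$
We claim that $S_{\chi,r}$ has the associated function $\chi(E)e^{ir\varphi}$, taken to be zero outside $\mathcal R_-$.

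The function $e^{ir\varphi}$ is continuous on the compact set $\mathcal R\cap\{E\in\operatorname{supp}\chi\}$, which lies in $|x|<1$. Approximate it there within $\epsilon$ by an elementary function $b$ whose coefficients have compact support in $(-1,1)$. By (12),
$$T(b)v_j=\sum_\pm b(\pm x_E,\theta)\,v_j^\pm+o(1).$$
So (10) gives $\|T(b)v_j-v_{j+r}\|\le\sqrt2\,\epsilon+o(1)$ whenever $E_j\in\operatorname{supp}\chi$. Summing squares over $j$ yields
$$\|T(b)\chi(K)-S_{\chi,r}\|_{\rm av}\le\sqrt2\,\epsilon\|\chi\|_\infty .$$
Since $T(b)\chi(K)\simeq T(b\chi(E))$ and $\epsilon$ is arbitrary, the claim follows.

**Step 2: the sinc pulse.** Express $a$ in the coordinates $(E,\varphi)$ of $\Sigma\cap\{|x|>1\}$. It extends continuously to $\mathcal E\times\mathbb T$, because $|x|\to\infty$ and $\omega\to\pm\alpha$ as $\varphi\to0,\pi$. On $\operatorname{supp}\chi\times\mathbb T$, approximate it within $\epsilon$ by a finite sum $\sum_ra_r(E)e^{ir\varphi}$ with continuous $a_r$.

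We have $\mathcal Au_j=\sum_\pm a(\pm x_E,\omega)u_j^\pm+o(1)$, by (12) for windows and directly for filters. So by (10),
$$\Big\|\mathcal Au_j-\sum_ra_r(E_j)u_{j+r}\Big\|\le\sqrt2\,\epsilon+o(1).$$
Thus $\mathcal A\,\Xi\chi(K)$ is within $O(\epsilon)$ of $\Xi\sum_rS_{\chi a_r,r}$ in $\|\cdot\|_{\rm av}$. Step 1 and (5) now give
$$\mathcal A\,\Xi\,\chi(K)\simeq\Xi\,T\big(\chi(E)\,(a\circ\Phi)\big). \tag{14}$$

For the in-band part, let $\iota$ be the indicator of $|\theta|<\alpha$. Since $H=T(\iota)$, the matrix $D=H^{1/2}$ has the associated function $\iota$. Extend $\psi$ continuously to $\mathbb T$. We claim that $\mathcal AF\simeq FT(a)$.

For a window, this holds because $\|(\phi(t/n)-\phi(\ell/n))\,g(t-\ell)\|\to0$ uniformly in $\ell$. For $\psi=e^{ir\omega}$, all but $|r|$ columns agree, and general $\psi$ follows by uniform approximation. Since $F=\Xi D$, we obtain
$$\mathcal A\,\Xi D\simeq\Xi\,T(\iota a). \tag{15}$$

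Add (14) and (15), and let $\chi$ increase to $1$ on $\mathcal E$. The associated function $\iota+\chi(E)$ of $D+\chi(K)$ tends to $1$ in $\mathcal L_2(\nu)$, which proves (13).

From now on, $\Xi^0$ and $D$ refer to the sinc pulse. The matrices $B_a=(\Xi^0)^*\mathcal A\,\Xi^0$ have the associated function $a\circ\Phi$. For any pulse, (13) is therefore equivalent to $\mathcal A\,\Xi\simeq\Xi B_a$.

**Step 3: continuous positive spectra.** Let $G$ be continuous and positive on $[-\alpha,\alpha]$, and put
$$R=\big((\Xi^0)^*L_{G^2}\Xi^0\big)^{1/2}.$$
Both $R$ and $R^{-1}$ are uniformly bounded. By Step 2 they have the associated functions $G(\varpi)^{\pm1}$, and $L_G\Xi^0\simeq\Xi^0R$. So the isometry $V=L_G\Xi^0R^{-1}$ satisfies $V\simeq\Xi^0$.

Since $F=L_G\Xi^0D=VRD$, we have
$$\Xi=VY\simeq\Xi^0Y,$$
where $Y$ is the unitary polar factor of $Z=RD$. It is enough to prove
$$YT(b)\simeq T(b)Y\qquad\text{for all }b\in\mathcal L_2(\nu), \tag{16}$$
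because then $\mathcal A\,\Xi\simeq\Xi^0B_aY\simeq\Xi^0YB_a\simeq\Xi B_a$. The functions satisfying (16) form a closed subspace, so we check two spanning families.

First let $b$ be supported in the band. Both $Z$ and $(Z^*Z)^{1/2}$ have the associated function $\iota G$. Multiplying $Y(Z^*Z)^{1/2}=Z$ on the right by $T(b/G)$ gives $YT(b)\simeq T(b)$. Applying this to $\bar b$ and taking adjoints gives $T(b)Y\simeq T(b)$. Hence (16) holds.

Next let $b=\chi(E)e^{ir\varphi}$ and $S=S_{\chi,r}$. These functions span a dense subspace of $\mathcal L_2(\mathcal R_-)$. By (11),
$$D^{\pm1}SD^{\mp1}=S_{\chi q^{\pm r},\,r}+o(1)$$
in operator norm. Conjugation by $R$ or $R^{-1}$ does not change an associated function. So $ZSZ^{-1}$ and $(Z^*)^{-1}SZ^*$ have the associated functions $q^rb$ and $q^{-r}b$. Lemma 2 gives, for every $c>0$,
$$\|YSY^*-S\|_{\rm av}^2\le\|(c^{-1}q^r-1)b\|_2^2+\|(cq^{-r}-1)b\|_2^2 . \tag{17}$$

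Use a partition of unity to split $\chi$ into $O(1/\delta)$ pieces, each supported in an interval of length $\delta$. For each piece, take $c$ to be a value of $q^r$ on that interval. Since $q$ is smooth and positive, the factors multiplying $b$ in (17) are $O(\delta)$. By (6), the support of the piece has measure $O(\delta)$.

Each piece thus contributes $O(\delta^{3/2})$ to $\|YSY^*-S\|_{\rm av}$, and the total is $O(\delta^{1/2})$. Letting $\delta\to0$ proves (16).

**Step 4: admissible spectra.** We first show that, for a spectrum as in Step 3,
$$\frac1m\int f\sum_\ell|\hat\xi_\ell|^2\,d\omega\to\int f\,w\,d\omega\qquad\text{for all }f\in\mathcal L_1(w\,d\omega). \tag{18}$$
For continuous $f$, this follows by taking the trace of $\Xi^*L_f\Xi$ and using Lemma 1. It extends by density once we know that $\sum_\ell|\hat\xi_\ell|^2\le Cmw$.

The sum $\sum_\ell|\hat\xi_\ell(\omega)|^2$ is the supremum of $|G(\omega)U(\omega)|^2/\|GU\|^2$ over trigonometric polynomials $U$ of degree at most $n$. Put $y=\sin(\omega/2)/\sin(\alpha/2)$. The even and odd parts of $U$ are $P_1(y)$ and $\cos(\omega/2)P_2(y)$, where $P_1,P_2$ are polynomials of degree less than $m$.

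The Legendre polynomial of degree $k\ge1$ is bounded by $(2/(\pi k))^{1/2}(1-y^2)^{-1/4}$ [13, Thm. 7.3.3]. Consequently,
$$|P_i(y)|^2\le Cm(1-y^2)^{-1/2}\int_{-1}^1|P_i|^2 .$$
On the band, $G$, $\cos(\omega/2)$, $dy/d\omega$ and $w\sqrt{1-y^2}$ are bounded above and below by positive constants. The required bound follows, and with it (18).

Now let $G=u|G|$ be admissible, with $|u|=1$. Given $\epsilon>0$, choose continuous functions $G_1>0$ and $u_1$ on $[-\alpha,\alpha]$ such that
$$\int h(|G|^2/G_1^2)\,w<2\pi\epsilon^2,\qquad \int|u-u_1|^2\,w<2\pi\epsilon^2 .$$
To find $G_1$, first take $\max(|G|,\delta)$ for small $\delta$. Then approximate it almost everywhere by uniformly bounded continuous functions that are at least $\delta$. Szegő's condition gives dominated convergence in both steps.

Let $\Xi^1$ belong to $G_1$. The spectra $G$ and $|G|$ have the same Gram matrix, so their isometries differ by the factor $L_u$. Lemma 3 with $\eta=|G|/G_1$, together with (18), therefore gives
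$$\|\Xi-L_{u_1}\Xi^1\|_{\rm av}\le3\epsilon .$$
By Step 3 and Proposition 1,
$$\mathcal AL_{u_1}\Xi^1\simeq\Xi^1B_aB_{u_1}\simeq\Xi^1B_{u_1}B_a\simeq L_{u_1}\Xi^1B_a .$$
Hence $\|\mathcal A\,\Xi-\Xi B_a\|_{\rm av}\le6\epsilon\|a\|_\infty$, which proves (13).

**Step 5: general windows and products.** Let $\phi$ be as in the theorem. By Lemma 1, $\tau$ has a density. We can therefore choose $\phi_1\in C_c^\infty$ and $\phi_2\in\mathbb R+C_c^\infty$ with $|\phi-\phi_1|\le\phi_2$ and $\|\phi_2(\tau)\|_2<\epsilon$. By (13),
$$\|M_{\phi-\phi_1}\Xi\|_{\rm av}\le\|M_{\phi_2}\Xi\|_{\rm av}\le\epsilon .$$
So (13) holds for $M_\phi$ as well. Finally, $M_\phi L_\psi\Xi\simeq M_\phi\Xi B_\psi\simeq\Xi B_\phi B_\psi$, and Proposition 1 gives (2). ∎

### F. Proof of Corollary 1

Take $\phi=\mathbf 1_\Omega$. The energies in question are the diagonal entries of $\Xi^*M_\phi\Xi$. By Theorem 1, they differ from those of $T(\phi(\tau))$ by a sequence with square sum $o(n)$. The latter entries are the averages over $\Delta_\ell$ of
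$$x\mapsto\frac1{2\pi}\int_{\mathbb T}\phi(\tau(x,\theta))\,d\theta ,$$
which is the stated main term.

For $0<|x|<1$, the function $\tau(x,\cdot)$ takes each value only finitely often outside the band. So the main term is bounded and has finitely many discontinuities. Replacing its averages by its values at $\ell/n$ costs another $o(n)$ in square sum. ∎

### G. Proof of Theorem 2

Let $\phi=\mathbf 1_{[-\lambda,\lambda]}$ and write $F_nA=\Xi X$, so that the constraint becomes $\mathbf E|X|^2\le mP$. The observation is equivalent to $m$ parallel Gaussian channels, whose power gains are the eigenvalues of $\Xi^*M_\phi\Xi$. These lie in $[0,1]$.

By Theorem 1, this matrix has the associated function $\mathbf 1_{\{|\tau|\le\lambda\}}$. By Lemma 1, the integral of that function is $d=d(\lambda)$. Fix $0<\epsilon<1/2$. Proposition 1 shows that the numbers of gains above $\epsilon$ and above $1-\epsilon$ are both $dm+o(m)$.

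Independent Gaussian inputs of equal power on the gains above $1-\epsilon$ give
$$C_n(\lambda)\ge\frac{dm}2\log_2\Big(1+\frac{2(1-\epsilon)P}{dN_0}\Big)+o(m).$$
For the converse, use concavity of the logarithm on the gains above $\epsilon$, and $\log(1+s)\le s$ on the others:
$$C_n(\lambda)\le\frac{dm}2\log_2\Big(1+\frac{2P}{dN_0}\Big)+\frac{\epsilon mP}{N_0\log2}+o(m).$$
Letting $\epsilon\to0$ proves (4).

The function $w$ increases strictly on $[0,\alpha)$ from $w(0)=\lambda_0$, which gives the comparison of $d(\lambda)$ with $\lambda\rho$. Finally, $w(\alpha-z)^2\sim\cot(\alpha/2)/z$ as $z\to0^+$. Therefore
$$1-d(\lambda)=\frac1\pi\int_0^\alpha(w-\lambda)_+\,d\omega\sim\frac{\cot(\alpha/2)}{\pi\lambda}.\qquad\blacksquare$$
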